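\documentclass[10pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

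\title{Split Fermi seas and the growth of Itzykson--Zuber integrals\\ with generic complex spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Harish-Chandra--Itzykson--Zuber integral over the $N\times N$ unitary matrices, or equivalently the wave function of $N$ free fermions, for bounded complex spectra and a coupling of any fixed size. We prove that $N^{-2}$ times the logarithm of its modulus has a generic limit in $[-\infty,\infty)$ which depends only on the two limiting spectral distributions. This limit is an upper bound along every sequence of spectra, and it is reached in probability once the eigenvalues are moved at random by an amount which tends to zero slowly enough. If the distributions have continuous logarithmic potentials, it is finite and is reached by independent samples; for such samples, the zeros of the integral in the coupling constant have a limiting distribution. An example shows that some genericity assumption is necessary. The proof approximates one spectrum by a Fermi sea split into $n$ pockets, and expresses the limit through an obstacle problem for $n\times n$ Hermitian fields which commute with their own derivatives.
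\end{abstract}

\section{Introduction}

\subsection{Context}

When the momenta of $N$ free fermions on a ring fill an interval, their wave function is a Vandermonde determinant, and its size at the scale $e^{N^2}$ is given by logarithmic potential theory. This description is lost when the Fermi sea is split into several pieces. Walsh~\cite{Walsh} studied lattice models with such seas, found that their correlation kernel oscillates at the edge, argued that the pieces nevertheless contribute independently to the edge fluctuations, and related them to the cuts of a unitary matrix model. At the scale $e^{N^2}$ the oscillations are a more serious obstacle. The wave function is a sum of products of Vandermonde determinants with rapidly varying phases, one for each way of sharing the particles between the pieces, and cancellations between these terms have to be controlled.

The same obstacle appears in its most general form in the Harish-Chandra--Itzykson--Zuber (HCIZ) integral~\cite{HC,IZ}. For real spectra and real coupling the integrand is positive. The large $N$ limit was then predicted by Matytsin~\cite{Matytsin} and established by Guionnet and Zeitouni~\cite{GZ} through the large deviations of Dyson's Brownian motion; the extension to symmetric polynomials by Guionnet and Huang~\cite{GH} also rests on positivity. For complex parameters, a small neighbourhood of the origin has been studied by power series methods, see Goulden, Guay-Paquet and Novak~\cite{GGN} and Novak~\cite{Novak}. Beyond that neighbourhood there is reason for caution, since Tate and Zelditch~\cite{TZ} gave a counterexample to the analogue of Matytsin's asymptotics for characters evaluated at unitary matrices. To our knowledge, no limit theorem has been available for general complex spectra.

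This paper proves such a theorem for the modulus of the integral. We regard one of the two spectra as a Fermi sea split into many small pockets, and we treat a sea with $n$ pockets by a potential theory in which the potential is an $n\times n$ matrix.

\subsection{Main model and related models}

For $a,b\in\C^N$, let $A=\diag(a)$ and $B=\diag(b)$. The HCIZ integral, taken with respect to the Haar probability measure, is
\begin{equation}\label{eq:hciz}
\cZ_N(a,b):=\int_{\mathcal U(N)}e^{N\tr AUBU^*}\dd U
=\frac{\prod_{j<N}j!}{N^{N(N-1)/2}}\,\frac{\Psi_N(a,b)}{\Delta(a)\Delta(b)},
\qquad \Psi_N(a,b):=\det_{1\le i,j\le N}e^{Na_ib_j},
\end{equation}
where $\Delta$ is the Vandermonde determinant. A coupling constant $z\in\C$ is introduced by replacing $a$ with $za$. We set
\[
u_N:=\frac{\log|\cZ_N|}{N^2},\qquad d_N:=\frac{\log|\Psi_N|^2}{N^2},\qquad
\Sigma_N(a):=\frac1{N^2}\sum_{i\ne j}\log|a_i-a_j|.
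\]
By Stirling's formula,
\begin{equation}\label{eq:ud}
u_N(a,b)=\tfrac12\big[d_N(a,b)-\Sigma_N(a)-\Sigma_N(b)\big]-\tfrac34+o(1),
\end{equation}
where the error depends only on $N$. The model has several other interpretations.

\paragraph{(i) Free fermions:} For imaginary $a$ and real $b$, $\Psi_N$ is the Slater determinant of plane waves with momenta $Nb_j$, evaluated at the positions $\mathrm{Im}\,a_i$. The distribution of the $b_j$ describes a Fermi sea which may be split, as in~\cite{FEC,Walsh}, or only partly filled.

\paragraph{(ii) Fourier transforms of orbits:} For the same parameters, $\cZ_N$ is the characteristic function of a uniformly random Hermitian matrix with spectrum $b$.

\paragraph{(iii) Schur functions:} If $Nb_j=\lambda_j+N-j$ for a partition $\lambda$, then $\Psi_N=\pm\Delta(e^a)\,s_\lambda(e^{a_1},\dots,e^{a_N})$. Our upper bound applies to these Schur functions at complex arguments. It need not be attained by them, because $b$ is confined to a lattice.

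\subsection{Main results}

Throughout, $\mu$ and $\nu$ are compactly supported probability measures on $\C$. For a sequence of spectra indexed by $N$, we write $(a,b)\to(\mu,\nu)$ if the entries are bounded uniformly in $N$ and the two empirical measures converge weakly to $\mu$ and $\nu$. We set
\[
V^\mu(w):=\int\log|z-w|\,\mu(\dd z),\qquad \Sigma(\mu):=\int V^\mu\dd\mu,
\]
and call $\mu$ \emph{regular} if $V^\mu$ is finite and continuous on $\C$. Any measure with a bounded density on a segment, a circle or a bounded planar region is regular. So is $\mu^r:=\mu*\sigma_r$ for any $\mu$, where $\sigma_r$ is the uniform law on the circle $|z|=r$.

\paragraph*{The generic limit} Our main result makes no reality or smallness assumption.

\begin{theorem}\label{thm:main}
There is a function $\cF(\mu,\nu)$, with values in $[-\infty,\infty)$, with the following properties.
\begin{enumerate}
\item[(a)] If $(a,b)\to(\mu,\nu)$, then $\limsup u_N(a,b)\le\cF(\mu,\nu)$.
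\item[(b)] Let $(a,b)\to(\mu,\nu)$, and let $\xi,\xi'\in\C^N$ have independent entries of law $\sigma_1$. If $r_N\to0$ slowly enough (depending on the sequence), then $u_N(a+r_N\xi,b+r_N\xi')\to\cF(\mu,\nu)$ in probability.
\item[(c)] If $\mu$ and $\nu$ are regular, then $\cF(\mu,\nu)$ is finite. If moreover the $a_i$ have law $\mu$, the $b_i$ have law $\nu$, and all are independent, then $u_N(a,b)\to\cF(\mu,\nu)$ in $L^1$.
\end{enumerate}
\end{theorem}

For real spectra no perturbation is needed, and $\cF$ is the limit found in~\cite{GZ}. For complex spectra the inequality in (a) can be strict. In Section~\ref{sec:examples} we show that this happens for equally spaced eigenvalues on an open set of couplings, so no function of $(\mu,\nu)$ can give the limit along all sequences.

\paragraph*{A variational formula} A \emph{split sea} with $n$ pockets consists of a radius $\epsilon>0$, centres $\beta_1,\dots,\beta_n\in\C$ and chemical potentials $g_1,\dots,g_n\in\R$. It \emph{covers} $\nu$ if the open discs $|b-\beta_j|<\epsilon$ cover $\supp\nu$. We associate with it
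\[
\bar g(b):=\max\{g_j:|b-\beta_j|<\epsilon\},\qquad
\varphi_j(z):=-g_j-2\,\mathrm{Re}(\beta_jz)-2\epsilon|z|,\qquad S_0:=\diag(\varphi_1,\dots,\varphi_n).
\]
A \emph{commuting field} is a Lipschitz function $S$ of $z=x+iy$, with values in the $n\times n$ Hermitian matrices, such that
\[
[S,\partial_xS]=[S,\partial_yS]=0\quad\text{almost everywhere}.
\]
Its values at different points need not commute, since the eigenvectors may jump where eigenvalues meet. For $v\in\C^n\setminus\{0\}$, we let $S[v]$ denote the smallest eigenvalue of $S$ whose eigenspace is not orthogonal to $v$. We write $e_j$ for the coordinate vectors, $\one:=e_1+\dots+e_n$, and $\|\nabla S\|^2:=\tr(\partial_xS)^2+\tr(\partial_yS)^2$.

A commuting field on $\C$ is \emph{admissible} for the sea if $S=S_0$ outside a bounded set and $S[e_j]\ge\varphi_j$ everywhere for each $j$. Its action is
\[
\cA(S):=\frac1{8\pi}\int_\C\big(\|\nabla S\|^2-\|\nabla S_0\|^2\big)\dd^2z.
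\]
Taking the infimum over all split seas which cover $\nu$ and all their admissible fields, we define
\begin{equation}\label{eq:D}
\cD(\mu,\nu):=\inf\Big\{\cA(S)-\int S[\one]\,\dd\mu-\int\bar g\,\dd\nu\Big\}.
\end{equation}

\begin{theorem}\label{thm:formula}
If $\mu$ and $\nu$ are regular, then
\begin{equation}\label{eq:F}
\cF(\mu,\nu)=\tfrac12\big[\cD(\mu,\nu)-\Sigma(\mu)-\Sigma(\nu)\big]-\tfrac34.
\end{equation}
In general, $\cF(\mu^r,\nu^r)$ decreases to $\cF(\mu,\nu)$ as $r\downarrow0$.
\end{theorem}

\paragraph*{Zeros in the coupling constant} Let $z\mu$ denote the image of $\mu$ under multiplication by $z$.

\begin{corollary}\label{cor:zeros}
Let $a,b$ be independent samples from regular measures $\mu,\nu$, as in Theorem~\ref{thm:main}(c). Then, counting zeros with multiplicity,
\[
\frac1{N^2}\sum_{z:\ \cZ_N(za,b)=0}\delta_z\ \longrightarrow\ \frac1{2\pi}\nabla_z^2\,\cF(z\mu,\nu)
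\]
vaguely in probability, where the Laplacian is taken in the sense of distributions.
\end{corollary}

\subsection{Outline}
In Section~\ref{sec:matrix} we find the asymptotics of Gram determinants of vector polynomials with exponentially varying matrix weights. In Section~\ref{sec:seas} we apply this to the grand partition function of a split sea. In Section~\ref{sec:hciz} we deduce that $\cD$ is the largest growth rate of $|\Psi_N|^2$ near $(\mu,\nu)$, show that generic spectra reach this rate, and give two examples.

\section{Potential theory for matrix weights}\label{sec:matrix}

\subsection{Setting and heuristics}

We work on the Riemann sphere with its round distance, and set
\[
\omega:=\frac{\dd^2z}{\pi(1+|z|^2)^2},\qquad \chi:=\log(1+|z|^2),\qquad \Box:=(1+|z|^2)^2\partial\bar\partial.
\]
Thus $\omega$ is a probability measure and $\Box\chi=1$. A \emph{weight} is a continuous function $h$ on the sphere with values in the positive definite $n\times n$ matrices. Let $\cP_k$ be the space of polynomials of degree at most $k$. For $q\in\cP_k^n$ we put
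\[
|q|_h^2:=e^{-k\chi}q^*hq,\qquad \|q\|_h^2:=\int|q|_h^2\,\omega.
\]
The group $SU(2)$ acts by rotations of the sphere, and on $\cP_k$ compatibly with these pointwise norms, so any point can be moved to the origin. We let $\cL_k(h)$ be the logarithm of the determinant of the form $\|\cdot\|_h^2$ in a basis which is orthonormal for $\|\cdot\|_I^2$. The \emph{Christoffel matrix} $B_k(p)=B_k^h(p)$ is defined by
\[
v^*B_k(p)v:=\min\big\{\|q\|_h^2:\ q\in\cP_k^n,\ e^{-k\chi(p)/2}q(p)=v\big\}.
\]

\begin{theorem}\label{thm:gram}
Fix a positive integer $\kappa$, finitely many non-zero vectors $v_j$ spanning $\C^n$, and real Lipschitz functions $f_j$ on the sphere. Let $h=\sum_je^{Nf_j}v_jv_j^*$. Then
\begin{equation}\label{eq:gram}
\lim_{N\to\infty}\frac{\cL_{\kappa N}(h)}{N^2}=\min_S\cE(S),\qquad
\cE(S):=\frac1{8\pi}\int\|\nabla S\|^2\dd^2z+\kappa\int\tr S\;\omega,
\end{equation}
where the minimum is over commuting fields on the sphere with $S[v_j]\ge f_j$ for all $j$. Moreover, one minimiser has the following property:
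\begin{itemize}
\item[$(*)$] if $v^*B_{\kappa N}(p)v\le e^{Nc+o(N)}$ for some fixed $p$, $v$ and $c$, then $v$ is a combination of eigenvectors of $S(p)$ with eigenvalues at most $c$.
\end{itemize}
\end{theorem}

For $n=1$ this is the classical obstacle problem for the equilibrium potential, extended to line bundles in any dimension by Berman and Boucksom~\cite{BB}. For $n>1$ we replace $h$ by a positively curved weight $H=e^{NS}$ whose logarithmic derivative is $O(N)$. Heuristically, turning the eigenvectors of $S$ at a finite rate would make that derivative exponentially large, and this is the origin of the commutation constraint.

We obtain $H$ from a vortex equation of the type studied by Bradlow~\cite{Bradlow}, in the same way as Berman~\cite{Berman} approximates scalar envelopes by solutions of Monge--Amp\`ere equations. The limit $N\to\infty$ was suggested by the work of Katzarkov, Noll, Pandit and Simpson~\cite{KNPS}, where exponentially growing Hermitian metrics degenerate to harmonic maps into buildings.

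In the rest of this section $1\le k\le\kappa N+1$, and constants $C$ depend on neither $N$ nor $k$. We call a sequence of weights \emph{tame} if
\[
e^{-CN}I\le h\le e^{CN}I\qquad\text{and}\qquad h(z)\le e^{CN\dist(z,w)}h(w).
\]
The weight of Theorem~\ref{thm:gram} is tame. Averaging it over rotations of size $O(1/N)$ against a smooth density makes it smooth, keeps it tame, and changes it by a bounded factor. This changes $\cL_k$ by $O(N)$ and $B_k$ by a bounded factor, so we assume from now on that $h$ is smooth.

\subsection{The vortex equation}

The curvature of a smooth weight $H$ is $R_H:=-(1+|z|^2)^2\bar\partial(H^{-1}\partial H)$. For a holomorphic vector function $v$, direct differentiation gives
\begin{equation}\label{eq:bochner}
\Box(v^*Hv)=(1+|z|^2)^2\,w^*Hw-v^*HR_Hv,\qquad w:=\partial v+H^{-1}(\partial H)v.
\end{equation}
Multiplying $H$ by $e^{-k\chi}$ adds $k$ to its curvature. Under a Hermitian variation $\delta H=Hs$, we have
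\begin{equation}\label{eq:variation}
\delta(H^{-1}\partial H)=\partial s+[H^{-1}\partial H,s]=H^{-1}(\bar\partial s)^*H,
\end{equation}
where the second equality follows by differentiating $Hs=s^*H$.

\begin{lemma}\label{lem:vortex}
The equation
\begin{equation}\label{eq:vortex}
R_H+k=H^{-1}h
\end{equation}
has a unique smooth solution $H_k$. It is tame, uniformly in $k$, and $h\le N^CH_k$.
\end{lemma}

\begin{proof}
\emph{Comparison.} Suppose that $H,H'$ solve the equation for weights $h\le h'$. Let $\theta$ be the maximum of $v^*Hv/v^*H'v$, attained at a point $p$ and a vector $v$. Extend $v$ holomorphically near $p$ so that $\partial v+H'^{-1}(\partial H')v$ vanishes at $p$. The function $v^*Hv-\theta v^*H'v$ has a maximum at $p$, equal to zero. By~\eqref{eq:bochner} and~\eqref{eq:vortex},
\[
0\ge\Box(v^*Hv-\theta v^*H'v)\ge\theta v^*h'v-v^*hv\qquad\text{at }p.
\]
Hence $\theta\le1$, that is $H\le H'$. In particular the solution is unique.

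\emph{A priori bounds.} Multiplying $h$ by a constant multiplies $H$ by that constant, and $h=I$ gives $H=I/k$. This yields the first tameness bound. Any point $w$ is sent to any point $z$ by a rotation $\gamma$ which moves no point further than $\dist(z,w)$. Since $H\circ\gamma$ solves the equation for $h\circ\gamma\le e^{CN\dist(z,w)}h$, comparison yields the second bound.

\emph{Existence.} Fix $N$ and follow the path of tame weights $(1-t)I+th$. After multiplication by $H$, the equation reads
\[
-\Box H+(1+|z|^2)^2\,\bar\partial H\,H^{-1}\partial H+kH=h.
\]
The a priori bounds control $H$, $H^{-1}$ and $\nabla H$, hence $\Box H$, and then all derivatives by elliptic regularity. So the set of $t$ for which there is a solution is closed. The linearisation acts on Hermitian fields with principal part $-\Box$, so it has index zero. If $Hs$ is in its kernel, then $\delta R_H+sH^{-1}h=0$. We multiply by $s$, take the trace and integrate, using~\eqref{eq:variation}, to find
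\[
\frac1\pi\int\tr\big(H^{-1}(\bar\partial s)^*H\,\bar\partial s\big)\dd^2z+\int\tr(sH^{-1}s^*h)\,\omega=0.
\]
Both terms are non-negative, and the second forces $s=0$. So the set is also open, and it contains $t=0$.

Finally, $\tr R_H=-\Box\log\det H$ gives $\int\tr(H^{-1}h)\,\omega=nk$. By tameness the integrand varies by a bounded factor on discs of radius $1/N$, so it is at most $CN^3$ everywhere.
\end{proof}

\paragraph*{The vortex free energy} We use the functional of Donaldson~\cite{Donaldson} (see also~\cite[Section~5]{Simpson}). It is a real function $\cM$ of smooth weights such that $\cM(I)=0$ and, along every smooth path,
\[
\frac{\dd}{\dd t}\cM(H_t)=\int\tr\big(R_{H_t}H_t^{-1}\dot H_t\big)\,\omega.
\]
Any two weights are joined by a path $H_t=He^{ts}$ with $Hs$ Hermitian. On such a path,~\eqref{eq:variation} gives
\begin{equation}\label{eq:convex}
\frac{\dd^2}{\dd t^2}\cM(H_t)=\frac1\pi\int\tr\big(H_t^{-1}(\bar\partial s)^*H_t\,\bar\partial s\big)\dd^2z\ge0.
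\end{equation}
Also $\log\det H_t$ is affine in $t$ and $\tr(H_t^{-1}h)$ is convex. Since~\eqref{eq:vortex} is the critical point equation, $H_k$ therefore attains the minimum
\begin{equation}\label{eq:W}
\cW_k:=\min_H\Big[\cM(H)+k\int\log\det H\;\omega+\int\tr(H^{-1}h)\,\omega\Big].
\end{equation}
Put $\ell_k:=\int\log\det H_k\,\omega=O(N)$. Testing the problem for $k+1$ with $H_k$, and the problem for $k$ with $H_{k+1}$, we get
\begin{equation}\label{eq:Wstep}
\ell_{k+1}\le\cW_{k+1}-\cW_k\le\ell_k.
\end{equation}

Integrating~\eqref{eq:convex} from $H=I$ gives Simpson's formula. For Hermitian $s$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and with matrix entries taken in an eigenbasis at each point,
\begin{equation}\label{eq:simpson}
\cM(e^s)=\frac1\pi\int\sum_{i,j}\psi(\lambda_i-\lambda_j)\,|(\bar\partial s)_{ij}|^2\dd^2z,\qquad \psi(x):=\int_0^1(1-t)e^{tx}\dd t.
\end{equation}
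If $s$ is Lipschitz then so are the $\lambda_i$. By first order perturbation theory, their derivatives in a given direction are, almost everywhere, the eigenvalues of the compressions of the derivative of $s$ to the eigenspaces of $s$. Since $\psi>0$ and $\psi(0)=\frac12$, keeping only the terms with $\lambda_i=\lambda_j$ shows that
\begin{equation}\label{eq:radial}
\cM(e^s)\ge\frac1{8\pi}\int\sum_i|\nabla\lambda_i|^2\dd^2z.
\end{equation}
For a commuting field the other terms of~\eqref{eq:simpson} vanish, and $\sum_i|\nabla\lambda_i|^2=\|\nabla s\|^2$ almost everywhere.

\subsection{From Gram determinants to the vortex free energy}

We now show that the increments of $\cL_k$ obey~\eqref{eq:Wstep} as well, up to a small error.

\begin{lemma}\label{lem:christoffel}
We have $N^{-C}H_{k+1}\le B_k\le N^CH_k$ on the whole sphere, for $1\le k\le\kappa N$.
\end{lemma}

\begin{proof}
It is enough to work at $p=0$. Let $q\in\cP_k^n$ and $H=H_{k+1}$. The curvature of $e^{-k\chi}H$ is $H^{-1}h-1$, so~\eqref{eq:bochner} gives $\Box|q|_H^2\ge|q|_H^2-|q|_h^2$. Integrating over the sphere, we get $\|q\|_H\le\|q\|_h$. Tameness and the mean value inequality on $|z|<1/N$ give $|q(0)|_H^2\le CN^2\|q\|_H^2$, which proves the lower bound.

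For the upper bound let $H=H_k$. We use H\"ormander's estimate in the following form~\cite[Theorem~VIII.6.1]{Demailly}. If $E$ is a Hermitian holomorphic bundle on the sphere and its tensor product with the tangent bundle has curvature at least $1$, then for every smooth $E$-valued $(0,1)$-form $\alpha$ there is a solution of $\bar\partial y=\alpha$ with $\|y\|\le C\|\alpha\|$, for an absolute constant $C$. We take $E=\mathcal O(k-1)^n$ with the metric $e^{-(k-1)\chi}H$. The tangent bundle has curvature $2$, so the total curvature is $H^{-1}h+1$.

Let $\zeta$ be a cutoff equal to $1$ on $|z|\le1/2N$, supported in $|z|\le1/N$, with $|\nabla\zeta|\le CN$. Given $v\in\C^n$, solve $\bar\partial y=z^{-1}(\bar\partial\zeta)v$. Then $q:=\zeta v-zy$ belongs to $\cP_k^n$, satisfies $q(0)=v$, and has $\|q\|_H^2\le N^Cv^*H(0)v$ by tameness. We conclude using $h\le N^CH$.
\end{proof}

\begin{lemma}\label{lem:step}
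We have $\cL_k(h)-\cL_{k-1}(h)=\int\log\det B_k\;\omega+O(\log N)$.
\end{lemma}

\begin{proof}
Let $\varsigma_p(z):=|z-p|^2/((1+|z|^2)(1+|p|^2))$. As a function of either variable, it is uniformly distributed on $[0,1]$ under $\omega$. The elements of $\cP_k^n$ which vanish at $p$ form a copy of $\cP_{k-1}^n$ with $h$ replaced by $\varsigma_ph$, and the Schur complement of this subspace is $B_k^h(p)$. Hence
\begin{equation}\label{eq:hecke}
\cL_k(h)=\cL_{k-1}(\varsigma_ph)+\log\det B_k^h(p)+n\log\frac{(k+1)^{k+1}}{k!}.
\end{equation}
The constant is found by taking $h=I$ and $p=0$, where the monomials are orthogonal. It equals $nk+O(\log N)$.

For a scalar function $\phi$, we diagonalise the form of $e^\phi h$ in a basis $(q_i)$ which is orthonormal for $h$. Jensen's inequality gives $\cL_k(e^\phi h)\ge\cL_k(h)+\sum_i\int\phi|q_i|_h^2\,\omega$. Taking $\phi=\Phi(\varsigma_p)$ and averaging over $p$, we obtain
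\begin{equation}\label{eq:jensen}
\int\cL_k\big(e^{\Phi(\varsigma_p)}h\big)\,\omega(\dd p)\ge\cL_k(h)+n(k+1)\int_0^1\Phi(x)\dd x.
\end{equation}
The lower bound in the lemma follows by averaging~\eqref{eq:hecke} and using~\eqref{eq:jensen} in degree $k-1$ with $\Phi=\log$.

For the upper bound, apply~\eqref{eq:hecke} to $h_p:=h/(\varsigma_p+1/N)$. Since $\varsigma_ph_p\le h$ and $h_p\le Nh$, this gives
\[
\cL_k(h_p)\le\cL_{k-1}(h)+\log\det B_k^h(p)+nk+O(\log N).
\]
By~\eqref{eq:jensen}, the average of the left side is at least $\cL_k(h)+nk-O(\log N)$.
\end{proof}

By the two lemmas, $\cL_k-\cL_{k-1}$ lies within $O(\log N)$ of the interval $[\ell_{k+1},\ell_k]$. The lengths of these intervals add up to $O(N)$. Tameness gives $\cL_0=O(N)$, and together with $\cM\ge0$ it gives $\cW_1=O(N)$. Summing over $k$ and comparing with~\eqref{eq:Wstep}, we conclude that
\begin{equation}\label{eq:LW}
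\cL_{\kappa N}(h)=\cW_{\kappa N+1}+O(N\log N).
\end{equation}

\subsection{The limiting obstacle problem}

We now prove Theorem~\ref{thm:gram} by taking the limit of $N^{-2}\cW_{\kappa N+1}$.

\paragraph*{Upper bound} Let $S$ be a commuting field with $S[v_j]\ge f_j$. Then $e^{Nf_j}v_j^*e^{-NS}v_j\le|v_j|^2$, so $\tr(e^{-NS}h)$ is bounded. The right side of~\eqref{eq:simpson} is continuous under mollification of a Lipschitz field, so $H=e^{NS}$ may be used as a test weight in~\eqref{eq:W}. This gives $\limsup N^{-2}\cW_{\kappa N+1}\le\cE(S)$.

\paragraph*{Lower bound} Write $H=H_{\kappa N+1}=e^{NS_N}$, and let a prime denote the derivative along a unit tangent vector. By tameness $S_N$ is bounded and $\|H^{-1/2}H'H^{-1/2}\|\le CN$. In an eigenbasis of $S_N$,
\[
(H^{-1/2}H'H^{-1/2})_{ij}=N\,\frac{\sinh x_{ij}}{x_{ij}}\,(S_N')_{ij},\qquad x_{ij}:=\tfrac N2\big(\lambda_i(S_N)-\lambda_j(S_N)\big).
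\]
Since $x/\sinh x$ and $x^2/\sinh x$ are bounded, we find
\[
\|S_N'\|\le C\qquad\text{and}\qquad\|[S_N,S_N']\|\le C/N.
\]
Take a subsequence which realises $\liminf N^{-2}\cW_{\kappa N+1}$, and along which $S_N\to S$ uniformly and $\nabla S_N\to\nabla S$ weakly. Then $S$ is a commuting field. The eigenvalues converge uniformly, so~\eqref{eq:radial} and the lower semicontinuity of the Dirichlet integral give $\liminf N^{-2}\cW_{\kappa N+1}\ge\cE(S)$.

It remains to check the constraints. From $h\le N^CH$ we get $v_j^*e^{-NS_N}v_j\le N^Ce^{-Nf_j}$. So for every $\delta>0$, the spectral measure of $v_j$ for $S_N(p)$ gives vanishing mass to $(-\infty,f_j(p)-\delta)$. In the limit $S[v_j]\ge f_j$. Together with the upper bound and~\eqref{eq:LW}, this proves~\eqref{eq:gram} and shows that $S$ is a minimiser. The same argument applied to the inequality $v^*e^{NS_N}v\le N^Cv^*B_{\kappa N}v$ of Lemma~\ref{lem:christoffel} proves $(*)$. \qed

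\medskip
We record one more fact about commuting fields. The function $t^{-1}\log v^*e^{-tS}v$ has a gradient bounded independently of $t$, because $(e^{-tS})'=-te^{-tS/2}S'e^{-tS/2}$ almost everywhere. It tends to $-S[v]$ as $t\to\infty$. Hence \emph{$S[v]$ is a Lipschitz function}.

\section{The grand partition function of a split Fermi sea}\label{sec:seas}

\subsection{One kernel for each pocket}

Fix a split sea. Let $\cH_j$ be the space of entire functions in $L^2(\C,e^{N\varphi_j}\dd^2z)$. It has the orthonormal basis
\[
F_{j,m}(z):=c_m^{-1/2}e^{Ng_j/2}\,e^{N\beta_jz}z^m,\qquad c_m:=\int_\C|z|^{2m}e^{-2N\epsilon|z|}\dd^2z=\frac{2\pi(2m+1)!}{(2N\epsilon)^{2m+2}},\qquad m\ge0,
\]
and the reproducing kernel $K_j(z,w):=\sum_mF_{j,m}(z)\overline{F_{j,m}(w)}$. Attaching one such family of exponential polynomials to each cluster of eigenvalues is familiar from matrix models with an external source~\cite{BK}.

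The kernel $K_j$ describes fermions whose momenta lie in the $j$th pocket. Indeed, the kernel
\[
P_{j,r}(z,w):=e^{Ng_j}\int_{|b-\beta_j|<r}e^{Nzb}\,\overline{e^{Nwb}}\,\dd^2b
\]
has the same expansion as $K_j$, with $1/c_m$ replaced by $\pi N^{2m}r^{2m+2}/(m!^2(m+1))$. Since $4^mm!^2/(2m+1)!$ lies between $1/(2m+1)$ and $1$, for $N\ge4$ we have
\begin{equation}\label{eq:pocket}
P_{j,\epsilon}\le K_j\le N^2P_{j,2\epsilon}
\end{equation}
in the order of positive definite kernels.

Let $\Omega=\{|z|\le R\}$ with $R\ge1$, and let $f$ be a continuous real function on $\Omega$. We define the Fredholm determinant
\[
G_N(f):=\det\big(1+K_1+\dots+K_n\big)_{L^2(\Omega,e^{Nf}\dd^2z)}.
\]

\begin{proposition}\label{prop:sea}
\textup{(i)} If $S$ is admissible and $S[\one]>f$ on $\Omega$, then $\limsup N^{-2}\log G_N(f)\le\cA(S)$.

\textup{(ii)} For every compact set $X$ in the interior of $\Omega$ and every $\eta>0$, there is an admissible $S$ with $S[\one]\ge f-\eta$ on $X$ and $\cA(S)\le\liminf N^{-2}\log G_N(f)$.
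\end{proposition}

The proof occupies the next two subsections.

\subsection{Reduction to polynomials}

For positive trace class operators on $L^2(\Omega,e^{Nf}\dd^2z)$, we write $K\preceq K'$ if $K\le K'$ up to an error whose trace norm tends to zero. This implies $\log\det(1+K)\le\log\det(1+K')+o(1)$.

\paragraph*{Choice of radii} Let $c_m(\rho)$ be the integral defining $c_m$, restricted to $|z|<\rho$. For $\rho\ge3R$, the annulus $2R<|z|<3R$ gives $c_m(\rho)\ge(2R)^{2m}e^{-6N\epsilon R}$. Therefore
\begin{equation}\label{eq:tail}
\frac{c_m}{c_m(\rho)}\int_\Omega|F_{j,m}|^2e^{Nf}\dd^2z\le e^{C_0N}4^{-m},
\end{equation}
with $C_0$ independent of $\rho$ and $m$. We fix $\rho_0\ge3R$ with $\epsilon\rho_0\log4\ge C_0+1$. In case (i) we also require that $S=S_0$ for $|z|\ge\rho_0$. We put $\rho:=4\rho_0$ and $m_0:=\lceil N\epsilon\rho_0\rceil$.

The terms~\eqref{eq:tail} with $m\ge m_0$ have sum $O(e^{-N})$. For $m\le m_0$ and large $N$, the mean of $|z|$ under the normalised integrand of $c_m$ is $(m+1)/N\epsilon\le2\rho_0$. Markov's inequality then gives $c_m(\rho)\ge c_m/2$.

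\paragraph*{Choice of degree and weights} By the mean value inequality, the unit vectors $F\in\cH_j$ are bounded by some $e^{C_1N}$ on $|z|\le4\rho$. Let $\tau F$ be the Taylor polynomial of $F$ at $0$ of degree $k=\kappa N$. Then
\begin{equation}\label{eq:taylor}
|F-\tau F|\le e^{C_1N}2^{-k}\ \text{ on }|z|\le2\rho,\qquad e^{-k\chi}|\tau F|^2\le e^{2C_1N}\ \text{ on }\C,
\end{equation}
the second bound following from the Cauchy--Schwarz inequality on the coefficients. Below, the first bound is multiplied by finitely many factors $e^{CN}$ which depend on $\rho$, $f$ and the sea, but not on $\kappa$. We fix $\kappa$ so large that all these products tend to zero.

Next we fix $\Theta>2C_1+\max_j\max_{|z|\le2\rho}|\varphi_j|$, and choose Lipschitz functions $f_1,\dots,f_n$ on the sphere with
\[
f_j=\varphi_j+\kappa\chi\ \text{ on }|z|\le\rho,\qquad f_j\le\varphi_j+\kappa\chi\ \text{ on }|z|\le2\rho,\qquad f_j=-\Theta\ \text{ on }|z|\ge2\rho.
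\]
Let $\tilde\cH_j$ be the space $\cP_k$ with the squared norm $\int|q|^2e^{Nf_j-k\chi}\omega$, and let $\tilde K_j$ be its reproducing kernel. We claim that
\begin{equation}\label{eq:kernels}
K_j\preceq\tilde K_j\preceq CK_j.
\end{equation}
By~\eqref{eq:taylor}, for a unit vector $F\in\cH_j$ the squared norm of $\tau F$ in $\tilde\cH_j$ is at most $1/\pi+o(1)$. So $\tau$ is a contraction for large $N$. If $\iota$ denotes restriction to $L^2(\Omega,e^{Nf}\dd^2z)$, then $K_j=\iota\iota^*$ and $\tilde K_j\ge(\iota\tau)(\iota\tau)^*$. The Hilbert--Schmidt norms of $\iota$ and $\iota-\iota\tau$ on $\cH_j$ are at most $e^{CN}$ and $e^{CN}2^{-k}$, which gives the first relation.

For the second, the norm of $\tilde\cH_j$ dominates a constant multiple of the norm of $L^2(\{|z|<\rho\},e^{N\varphi_j}\dd^2z)$. So $\tilde K_j$ is at most a constant times the Bergman kernel of that space, which is
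\[
\sum_m\frac{c_m}{c_m(\rho)}F_{j,m}(z)\overline{F_{j,m}(w)}\ \preceq\ 2K_j
\]
by our choice of radii.

\subsection{Comparison of the coupled and decoupled problems}

Given one more Lipschitz function $f_0$, we consider the two weights
\[
h^{\mathrm d}:=\sum_{j=1}^ne^{Nf_j}e_je_j^*,\qquad h^{\mathrm c}:=h^{\mathrm d}+e^{Nf_0}\one\one^*.
\]
Let $S^{\mathrm d}$ and $S^{\mathrm c}$ be the corresponding minimisers with property $(*)$. Define $T:\bigoplus_j\tilde\cH_j\to L^2(e^{Nf_0-k\chi}\omega)$ by $Tq=q_1+\dots+q_n$. Then $\|q\|^2_{h^{\mathrm c}}=\|q\|^2_{h^{\mathrm d}}+\|Tq\|^2$, and $TT^*$ has the kernel $\sum_j\tilde K_j$. Theorem~\ref{thm:gram} gives
\begin{equation}\label{eq:difference}
\frac{\log\det(1+T^*T)}{N^2}=\frac{\cL_k(h^{\mathrm c})-\cL_k(h^{\mathrm d})}{N^2}\longrightarrow\cE(S^{\mathrm c})-\cE(S^{\mathrm d}).
\end{equation}
If two fields $S_1+\kappa\chi$ and $S_2+\kappa\chi$ on the sphere agree near infinity, an integration by parts using $\Box\chi=1$ shows that
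\begin{equation}\label{eq:planar}
\cE(S_1+\kappa\chi)-\cE(S_2+\kappa\chi)=\frac1{8\pi}\int\big(\|\nabla S_1\|^2-\|\nabla S_2\|^2\big)\dd^2z.
\end{equation}

\paragraph*{Where the minimisers are diagonal} Let $0<|p|\le\rho_0$ and $m=\lceil N\epsilon|p|\rceil$. Stirling's formula gives $|F_{j,m}(p)|^2=e^{-N\varphi_j(p)+o(N)}$, and by~\eqref{eq:taylor} the same holds for $\tau F_{j,m}$. The vector polynomial $(\tau F_{j,m})e_j$ has bounded norm for $h^{\mathrm d}$, so
\[
e_j^*B_k(p)e_j\le e^{Nf_j(p)+o(N)}.
\]
Property $(*)$ and the constraint $S^{\mathrm d}[e_j]\ge f_j$ now force $e_j$ to be an eigenvector of $S^{\mathrm d}(p)$ with eigenvalue $f_j(p)$. Hence
\begin{equation}\label{eq:touch}
S^{\mathrm d}=S_0+\kappa\chi\qquad\text{on }|z|\le\rho_0.
\end{equation}

\paragraph*{Proof of (i)} By~\eqref{eq:touch}, we obtain a commuting field $\hat S$ on the sphere by taking $S+\kappa\chi$ on $|z|\le\rho_0$ and $S^{\mathrm d}$ elsewhere. We choose $f_0:=\hat S[\one]$, which is Lipschitz. Then $\hat S$ satisfies all the constraints of the coupled problem, so by~\eqref{eq:planar} the limit~\eqref{eq:difference} is at most $\cA(S)$. For large $N$ we have $e^{Nf_0-k\chi}\omega\ge e^{Nf}\dd^2z$ on $\Omega$. Together with~\eqref{eq:kernels}, this gives $\log G_N(f)\le\log\det(1+T^*T)+o(1)$. \qed

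\paragraph*{Proof of (ii)} We choose a Lipschitz $f_0$ such that
\[
f_0-\kappa\chi\ge f-\eta\ \text{ on }X,\qquad f_0-\kappa\chi\le f-\tfrac\eta2\ \text{ on }\Omega,\qquad f_0\le\min_{j\ge1}f_j-1\ \text{ outside }\Omega.
\]
The part of $T^*T$ coming from outside $\Omega$ has trace $O(Ne^{-N})$. On $\Omega$, the factor $e^{-N\eta/2}$ absorbs the constant in~\eqref{eq:kernels}. Hence $\log\det(1+T^*T)\le\log G_N(f)+o(1)$.

By~\eqref{eq:tail} and~\eqref{eq:taylor}, the polynomials $(\tau F_{j,m_0})e_j$ also have bounded norm for $h^{\mathrm c}$. The argument for~\eqref{eq:touch} thus shows that $S^{\mathrm c}=S_0+\kappa\chi$ on the circle $|z|=\rho_0$. We cut along this circle.

Let $S$ equal $S^{\mathrm c}-\kappa\chi$ inside the circle and $S_0$ outside. It is admissible, and $S[\one]\ge f-\eta$ on $X$. Let $\check S$ equal $S_0+\kappa\chi$ inside and $S^{\mathrm c}$ outside. It satisfies the constraints of the decoupled problem. By~\eqref{eq:planar},
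\[
\cA(S)=\cE(S^{\mathrm c})-\cE(\check S)\le\cE(S^{\mathrm c})-\cE(S^{\mathrm d}),
\]
and~\eqref{eq:difference} finishes the proof. \qed

\section{Unitary matrix integrals with complex spectra}\label{sec:hciz}

\subsection{The largest growth rate of the wave function}

We take $\Omega$ so large that its interior contains $\supp\mu$ and $\supp\nu$. For compactly supported finite measures $\mathfrak m,\mathfrak m'$, let $E:L^2(\mathfrak m')\to L^2(\mathfrak m)$ be the operator with kernel $e^{Nab}$. The Fredholm expansion and Andr\'eief's identity give
\begin{equation}\label{eq:fredholm}
\det(1+EE^*)=\sum_{p\ge0}\frac1{p!^2}\int\Big|\det_{1\le i,j\le p}e^{Na_ib_j}\Big|^2\,\mathfrak m^{\otimes p}(\dd a)\,\mathfrak m'^{\otimes p}(\dd b).
\end{equation}

\begin{lemma}\label{lem:upper}
Suppose that $(a,b)\to(\mu,\nu)$, possibly along a subsequence, with all $a_i\in\supp\mu$ and all $b_i\in\supp\nu$. Then $\limsup d_N(a,b)\le\cD(\mu,\nu)$.
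\end{lemma}

\begin{proof}
Take a split sea covering $\nu$, an admissible $S$ and $\eta>0$, and put $f=S[\one]-\eta$. Since $\bar g$ is lower semicontinuous, there is a continuous $g\le\bar g$ on a compact neighbourhood of $\supp\nu$ with $\int g\,\dd\nu\ge\int\bar g\,\dd\nu-\eta$. In~\eqref{eq:fredholm}, let $\mathfrak m$ have density $e^{Nf}$ on $\Omega$, and let $\mathfrak m'$ be the sum over $j$ of $e^{Ng_j}$ times the area measure on the $j$th pocket. By~\eqref{eq:pocket}, the determinant is at most $G_N(f)$.

We keep only the term $p=N$, and apply the mean value inequality to $|\Psi_N|^2$ on the polydisc of radius $1/N$ around $(a,b)$. This gives
\[
|\Psi_N(a,b)|^2\,e^{N\sum_if(a_i)+N\sum_ig(b_i)}\le e^{o(N^2)}G_N(f).
\]
By Proposition~\ref{prop:sea}(i), $\limsup d_N\le\cA(S)-\int S[\one]\,\dd\mu-\int\bar g\,\dd\nu+2\eta$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\cD(\mu,\nu)>-\infty$, there are spectra in $\Omega$ with $(a,b)\to(\mu,\nu)$ and $\liminf d_N(a,b)\ge\cD(\mu,\nu)$.
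\end{lemma}

\begin{proof}
Write $\cD=\cD(\mu,\nu)$; taking $S=S_0$ shows that $\cD<\infty$. For continuous $f,g$ on $\Omega$, let $\Xi_N(f,g)$ be the sum~\eqref{eq:fredholm} for the measures with densities $e^{Nf}$ and $e^{Ng}$ on $\Omega$, and let $Y_N(f,g)$ be its term $p=N$.

\emph{Splitting the sea.} Given $\eta>0$, take $\epsilon$ so small that $g$ varies by at most $\eta$ over distances $2\epsilon$, and that the $2\epsilon$-neighbourhood of $\supp\nu$ lies in $\Omega$. Cover $\supp\nu$ by pockets centred on it, and set $g_j=g(\beta_j)-2\eta$. Then $\bar g\ge g-3\eta$ on $\supp\nu$. For large $N$,~\eqref{eq:pocket} gives
\[
EE^*\ge\frac{e^{N\eta}}n\sum_jP_{j,2\epsilon}\ge\sum_jK_j.
\]
We apply Proposition~\ref{prop:sea}(ii) with $X=\supp\mu$, use the definition~\eqref{eq:D}, and let $\eta\to0$. The result is
\begin{equation}\label{eq:dual}
\liminf\frac{\log\Xi_N(f,g)}{N^2}\ge\cD+\int f\,\dd\mu+\int g\,\dd\nu.
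\end{equation}

\emph{Fixing the particle number.} After normalisation,~\eqref{eq:fredholm} is a probability law on $(p,a,b)$. The points $a_i$ form a determinantal process with the Hermitian kernel $EE^*(1+EE^*)^{-1}$, and similarly for the $b_i$. Thus $p$ is a sum of independent Bernoulli variables~\cite{HKPV}, and $\sum\phi(a_i)$ and $\sum\phi(b_i)$ have variance at most $\|\phi\|_\infty^2\,\E p$ for real $\phi$.

Let $t_N$ minimise $N^{-2}\log\Xi_N(f+t,g)-t$. For $f=g=0$ the singular values of $E$ are $\pi N^mR^{2m+2}/(m+1)!$, which are at most $e^{CN-m}$ for all $m$ and at least $e^{-CN}$ for $m\le2N$. In general they change by factors between $e^{-CN}$ and $e^{CN}$. So the function being minimised is bounded at $t=0$ and is at least $|t|-C$, and hence $t_N$ is bounded.

At $t_N$ we have $\E p=N$. When a sum of independent Bernoulli variables has an integer mean, that mean is a most likely value (Darroch~\cite{Darroch}; infinite sums follow by approximation). By Chebyshev's inequality, the event $p=N$ therefore has probability at least $cN^{-1/2}$.

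This has two consequences. First, $Y_N(f,g)\ge cN^{-1/2}e^{-N^2t_N}\Xi_N(f+t_N,g)$. The bound~\eqref{eq:dual} for $f+t$ is locally uniform in $t$ by monotonicity, so~\eqref{eq:dual} also holds with $Y_N$ in place of $\Xi_N$. Second, conditionally on $p=N$, the statistics $N^{-1}\sum\phi(a_i)$ and $N^{-1}\sum\phi(b_i)$ have variance $O(N^{-1/2})$, uniformly in $f$ and $g$.

\emph{Tilting.} Fix real continuous functions $\phi_1,\dots,\phi_l$ on $\Omega$. Let $y(a,b)\in\R^{2l}$ have the entries $N^{-1}\sum_i\phi_\alpha(a_i)-\int\phi_\alpha\dd\mu$ and $N^{-1}\sum_i\phi_\alpha(b_i)-\int\phi_\alpha\dd\nu$, and set
\[
\Lambda_N(x):=\frac1{N^2}\log\int_{\Omega^{2N}}|\Psi_N|^2e^{N^2x\cdot y},\qquad x\in\R^{2l}.
\]
These functions are uniformly Lipschitz, $\Lambda_N(0)\le C$, and we have just shown that $\liminf\Lambda_N(x)\ge\cD$ for each $x$.

For $\eta>0$, let $x_N$ minimise $\Lambda_N(x)+\eta|x|^2$. The sequence $x_N$ is bounded, so $\Lambda_N(x_N)\ge\cD-o(1)$, and hence $\eta|x_N|^2\le C-\cD+o(1)$. Under the law with density proportional to $|\Psi_N|^2e^{N^2x_N\cdot y}$, the mean of $y$ is $-2\eta x_N=O(\sqrt\eta)$. By the variance bound, $y$ is within $o(1)$ of this mean on an event of probability at least $\frac12$. On that event $x_N\cdot y\le o(1)$, so the integral of $|\Psi_N|^2$ over it is at least $e^{N^2(\cD-o(1))}$.

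Since $\Omega^{2N}$ has volume $e^{O(N)}$, the event contains a point with $d_N\ge\cD-o(1)$ and $|y|\le C\sqrt\eta+o(1)$. A diagonal argument, with $\eta\to0$ and the $\phi_\alpha$ running through a dense sequence, gives the required spectra.
\end{proof}

\subsection{From extremal spectra to generic spectra}

The link between the largest and the typical values of $d_N$ is that, in any one variable, $\Psi_N$ behaves like a polynomial of degree $O(N)$.

\begin{lemma}\label{lem:replace}
Let $\pi_1,\dots,\pi_{2N}$ and $\pi_1',\dots,\pi_{2N}'$ be regular measures on $|z|\le R$, where $R\ge1$. Let $\E$ and $\E'$ denote expectations over $(a,b)$ under the two product laws. Then, with $C$ depending only on $R$,
\[
\E\,d_N\le\E'd_N+\frac CN\sum_{i=1}^{2N}\big\|V^{\pi_i}-V^{\pi_i'}\big\|_\infty.
\]
\end{lemma}

\begin{proof}
We change the laws one at a time, which Fubini's theorem allows because $d_N$ is bounded above. By the symmetry between $a$ and $b$, it is enough to show that
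\begin{equation}\label{eq:onevariable}
\Big|\int\log|F|\,\dd(\pi_i-\pi_i')\Big|\le CN\big\|V^{\pi_i}-V^{\pi_i'}\big\|_\infty
\end{equation}
for every non-zero $F(z)=\sum_{j=1}^N\alpha_je^{Nb_jz}$ with $|b_j|\le R$.

We first recall the growth estimate of Tijdeman~\cite{Tijdeman}. For $|z|\le5R$, let $\sum_{l<N}p_lw^l$ be the polynomial interpolating $w\mapsto e^{Nzw}$ at the $b_j$. Hermite's contour formula on the circle of radius $2R$ gives $|p_l|\le e^{CN}$. Since $F(z)=\sum_{l<N}p_lN^{-l}F^{(l)}(0)$, Cauchy's estimates give
\[
\max_{|z|\le5R}|F|\le e^{CN}\max_{|z|\le R}|F|.
\]
Normalise $F$ so that the left side is $1$. Then $v=N^{-1}\log|F|$ is subharmonic and non-positive on $|z|<5R$, and is at least $-C$ somewhere in $|z|\le R$. Such functions form a precompact family in $L^1_{\mathrm{loc}}$~\cite[Theorem~4.1.9]{Hormander}. By the Riesz decomposition, the masses of $|v|$, $|\nabla v|$ and $\nabla^2v$ on $|z|\le3R$ are therefore uniformly bounded.

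Let $\zeta$ be a smooth cutoff supported in that disc and equal to $1$ on $|z|\le2R$. Then $\zeta v$ is the logarithmic potential of the signed measure $\frac1{2\pi}\nabla^2(\zeta v)$, whose total variation is bounded. Fubini's theorem gives~\eqref{eq:onevariable}.
\end{proof}

We write $\E_{\mu,\nu}$ for the expectation over independent samples from $\mu$ and $\nu$. We let $d_N^r(a,b)$ and $u_N^r(a,b)$ be the means of $d_N$ and $u_N$ at $(a+r\xi,b+r\xi')$, with $\xi,\xi'$ as in Theorem~\ref{thm:main}(b). Since $\Psi_N$ and $\cZ_N$ are entire, these means increase with $r$ and are at least the values at $(a,b)$.

The potential of a circle of radius $r$ centred at $x$ is $\log\max(|w-x|,r)$, which is $1/r$-Lipschitz in $x$. By Lemma~\ref{lem:replace} and invariance under permutations, $d_N^r$ is $C/r$-Lipschitz in the two empirical measures for the Wasserstein distance $W_1$. We also have $\E_{\mu,\nu}d_N^r=\E_{\mu^r,\nu^r}d_N$. Hence, for each fixed $r>0$,
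\begin{equation}\label{eq:transfer}
(a,b)\to(\mu,\nu)\quad\Longrightarrow\quad d_N^r(a,b)-\E_{\mu^r,\nu^r}d_N\to0.
\end{equation}

\paragraph*{Regular measures} Let $\mu$ and $\nu$ be regular. We have $\E_{\sigma_1,\sigma_1}u_N\ge u_N(0,0)=0$ and $\Sigma(\sigma_1)=0$. By~\eqref{eq:ud} and Lemma~\ref{lem:replace}, $\E_{\mu,\nu}d_N$ is therefore bounded below. On the other hand $d_N$ is bounded above, and by Lemma~\ref{lem:upper} we have $\limsup d_N\le\cD(\mu,\nu)$ almost surely. Thus $\cD=\cD(\mu,\nu)$ is finite, and $\E_{\mu,\nu}(d_N-\cD)_+\to0$.

Applying~\eqref{eq:transfer} to the spectra of Lemma~\ref{lem:lower}, and using $d_N^r\ge d_N$, we get $\liminf\E_{\mu^r,\nu^r}d_N\ge\cD$ for every $r$. By regularity, $V^{\mu^r}\to V^\mu$ and $V^{\nu^r}\to V^\nu$ uniformly as $r\to0$. So Lemma~\ref{lem:replace} gives $\liminf\E_{\mu,\nu}d_N\ge\cD$, and we conclude that
\begin{equation}\label{eq:dlimit}
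d_N\to\cD(\mu,\nu)\quad\text{in }L^1.
\end{equation}
In particular, for regular measures in a fixed disc, $\cD$ is Lipschitz for the uniform norm of the potentials. The same is true of $\Sigma$.

By the law of large numbers for $U$-statistics, $\Sigma_N(a)\to\Sigma(\mu)$ and $\Sigma_N(b)\to\Sigma(\nu)$ in $L^1$. Writing $\cF_0$ for the right side of~\eqref{eq:F}, we have thus shown that $u_N\to\cF_0(\mu,\nu)$ in $L^1$, and that $\cF_0(\mu^r,\nu^r)\to\cF_0(\mu,\nu)$ as $r\to0$.

\paragraph*{General measures} Now let $\mu,\nu$ be arbitrary and $(a,b)\to(\mu,\nu)$. The mean of $\Sigma_N(a+r\xi)$ is a double average of a continuous function, so it tends to $\Sigma(\mu^r)$. Combining~\eqref{eq:ud},~\eqref{eq:transfer} and~\eqref{eq:dlimit}, we obtain
\begin{equation}\label{eq:smoothed}
u_N^r(a,b)\to\cF_0(\mu^r,\nu^r)\qquad\text{for every }r>0.
\end{equation}
The right side therefore increases with $r$. We define $\cF(\mu,\nu)$ as its limit as $r\downarrow0$. This agrees with $\cF_0$ on regular measures, which proves Theorem~\ref{thm:formula} and Theorem~\ref{thm:main}(c). Part (a) follows from $u_N\le u_N^r$.

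For part (b), note that the perturbed spectra converge to $(\mu,\nu)$ whatever the values of $\xi,\xi'$. By (a), the maximum of $u_N$ over $\xi,\xi'$ has upper limit at most $\cF$. This settles the case $\cF=-\infty$. Otherwise,~\eqref{eq:smoothed} and monotonicity in $r$ show that the mean $u_N^{r_N}(a,b)$ tends to $\cF$ if $r_N\to0$ slowly enough. The two facts together give convergence in $L^1$. \qed

\medskip
If $a$ and $b$ are real, the positivity of the integrand in~\eqref{eq:hciz} gives $u_N\le u_N^r\le u_N+Cr$ for $r\le1$. So~\eqref{eq:smoothed} shows that $u_N\to\cF$ along every real sequence, as stated in the introduction.

\paragraph*{Proof of Corollary~\ref{cor:zeros}} The functions $z\mapsto u_N(za,b)$ are subharmonic, vanish at $0$, and are at most $C|z|$. They therefore lie in a precompact subset of $L^1_{\mathrm{loc}}(\C)$. For each $z\ne0$ they converge in probability to $\cF(z\mu,\nu)$, by Theorem~\ref{thm:main}(c). By Fubini's theorem, every subsequence has a further subsequence along which, almost surely, the convergence holds for almost every $z$. By precompactness it then holds in $L^1_{\mathrm{loc}}$. We conclude by applying $\frac1{2\pi}\nabla^2$, which sends $u_N(za,b)$ to the normalised counting measure of the zeros. \qed

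\subsection{Two examples}\label{sec:examples}

\paragraph*{Spectra on circles} Take $\mu=z\sigma_1$ and $\nu=\sigma_1$, where we may assume $z>0$, and put $t_m=(Nz)^m/m!$. For points on these circles, the Cauchy--Binet formula and Hadamard's inequality give
\[
|\Psi_N|\le N^N\sum_{m_1<\dots<m_N}t_{m_1}\cdots t_{m_N}.
\]
The sequence $t_m$ is unimodal, and decays geometrically for $m\ge2zN$. So the sum is within a factor $e^{O(N)}$ of its largest term, whose indices are consecutive. If $a/z$ and $b$ both list the $N$th roots of unity, then $|\Psi_N|=N^N\prod_{l=0}^{N-1}\sum_{m\equiv l\bmod N}t_m$, which is at least that term. Lemma~\ref{lem:upper} and~\eqref{eq:dlimit} now give
\[
\cF(z\sigma_1,\sigma_1)=\max_{y\ge0}\int_y^{y+1}x\log\frac{e|z|}x\,\dd x-\frac12\log|z|-\frac34.
\]
This vanishes for $|z|\le1/e$ and is positive beyond, although all the holomorphic moments of positive order of both measures are zero.

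\paragraph*{Equally spaced spectra are not generic} Let $\nu$ be the uniform law on $[0,1]$, and let $x_j=j/N$ for $0\le j<N$, so that $\Sigma_N(x)\to\Sigma(\nu)=-\frac32$. We compare $u_N(zx,x)$ with $\cF(z\nu,\nu)$ near $z=3\pi i$.

We first show that $\cD(3\pi i\nu,\nu)=0$. Hadamard's inequality and~\eqref{eq:dlimit} give $\cD\le0$. For even $N$ put $M=3N/2$, and let $P$ be the set of the $N$ integers in $[0,M)$ which are not divisible by $3$. The numbers
\[
M^{-N}\Big|\det_{p\in P,\,q\in Q}e^{2\pi ipq/M}\Big|^2
\]
define a determinantal law on the $N$-element sets $Q$ of integers in $[0,M)$, with a projection kernel and constant density $\frac23$. By the variance bound, $Q/M$ is asymptotically equidistributed with probability tending to one. There are at most $2^M$ sets, so one such $Q$ has probability at least $2^{-M-1}$. The spectra $a=3\pi iP/M$ and $b=Q/M$ then have $\liminf d_N\ge0$, and Lemma~\ref{lem:upper} gives $\cD\ge0$.

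On the other hand, $\Psi_N(zx,x)=\Delta(e^{zx})$. By upper semicontinuity, $\limsup d_N(zx,x)\le\Sigma(\nu_z)$, where $\nu_z$ is the image of $\nu$ under $x\mapsto e^{zx}$. At $z=3\pi i$ we have
\[
\Sigma(\nu_z)=-\sum_{l\ge1}\frac1l\Big|\int_0^1e^{3\pi ilx}\dd x\Big|^2\le-\frac4{9\pi^2}.
\]
The function $\Sigma(\nu_z)$ is upper semicontinuous in $z$, and $\cD(z\nu,\nu)$ is continuous for $z\ne0$. Hence
\[
\limsup u_N(zx,x)<\cF(z\nu,\nu)
\]
for all $z$ in a neighbourhood of $3\pi i$. As in the counterexample of~\cite{TZ}, the additional cancellation comes from the arithmetic structure of the eigenvalues.

\section{Conclusion and perspectives}

We have shown that the modulus of the HCIZ integral has a generic growth rate for all bounded complex spectra with limiting distributions. The rate is computed by splitting one spectrum into pockets, each of which adds one row and one column to a matrix-valued potential. The cancellations between pockets are accounted for by the constraint $[S,\nabla S]=0$.

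Several questions remain open. Our results say nothing about the phase of the integral. We have not shown that $\cF$ is finite for measures which are not regular, nor that it is weakly continuous, and we have no explicit rate for $r_N$ in Theorem~\ref{thm:main}(b). The formula~\eqref{eq:D} is an infimum over all ranks $n$. For regular real measures it must agree with Matytsin's formula, and a direct derivation of this agreement might show what replaces his hydrodynamic equations in the complex case. Finally, our proof uses the determinantal formula~\eqref{eq:hciz}, so the orthogonal and symplectic integrals would need a different argument.

\end{document}
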